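\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\U}{\mathcal U^\star}
\newcommand{\LL}{\mathcal L}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}

\title{A STABILIZED SYMMETRIC PRIMAL-DUAL ALGORITHM FOR SEMIALGEBRAIC CONVEX-CONCAVE SADDLE POINT PROBLEMS: LINEAR CONVERGENCE WITHOUT ERROR BOUNDS}
\author{Claude}
\date{Autonomous unpublished manuscript}

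\begin{document}
\maketitle

\begin{abstract}
The symmetric primal-dual algorithm (SPIDA) of He, Wang and Yu solves convex-concave saddle point problems with a bilinear coupling. It converges linearly under an error bound, and it can be slower than any given power of the iteration count when that bound fails. We show that a modified algorithm needs no error bound on semialgebraic problems. We pull the proximal centers of SPIDA towards an anchor and return a signed combination of the iterates. The coefficients depend only on the length of the run and on one integer. Under the usual step size condition, and assuming only that a saddle point exists, a search over this integer yields a deterministic method that stores a fixed number of vectors and reaches accuracy $\epsilon$ with $O(\log(1/\epsilon))$ proximal steps and matrix-vector products. This covers every semidefinite program with a KKT point, without strict complementarity, nondegeneracy or uniqueness. For a suitable value of the integer, the primal output converges linearly even when no multiplier exists, provided that the primal solution set is nonempty and bounded. The construction extends to every semialgebraic nonexpansive map of a Euclidean space that has a fixed point. The results are asymptotic: the rate depends on the problem in a way that we do not bound, and the working precision is a problem-dependent multiple of the number of digits sought.
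\end{abstract}

\section{Introduction}\label{sec1}
Conic programs and many models in imaging and statistics can be written as the saddle point problem
\begin{equation}\label{P}
\min_{x\in\R^{d_1}}\max_{y\in\R^{d_2}}\big\{\LL(x,y):=f(x)+\langle Ax,y\rangle-g(y)\big\}.
\end{equation}
Here $A$ is a matrix, and $f$ and $g$ are proper closed convex functions that include any constraints. We write $u=(x,y)\in\R^d$, where $d=d_1+d_2$, and denote the set of saddle points by $\U$.

Large instances of \eqref{P} are solved by methods that use only $A$, $A^\top$ and the proximal operators of $f$ and $g$. The best known is the primal-dual hybrid gradient method (PDHG) \cite{CP11}. He, Wang and Yu \cite{HWY} studied a symmetric primal-dual algorithm (SPIDA), closely related to that of \cite{CHZ16}, which solves the dual subproblem both before and after the primal one. With Euclidean kernels it reads
\begin{equation}\label{SPIDA}
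\left\{\begin{aligned}
\tilde y^{k+1}&=\prox_{g/\gamma}(y^k+\gamma^{-1}Ax^k),\\
x^{k+1}&=\prox_{f/\mu}(x^k-\mu^{-1}A^\top\tilde y^{k+1}),\\
y^{k+1}&=\prox_{g/\gamma}(y^k+\gamma^{-1}Ax^{k+1}).
\end{aligned}\right.
\end{equation}
They proved convergence for $\mu\gamma>\|A\|^2$. They also obtained a linear rate under an error bound, which requires $\dist(u,\U)$ to be at most a constant times a KKT residual on bounded sets.

One stated aim of \cite{HWY} is a dual stabilization technique against the slow convergence caused by critical multipliers \cite{IS15}. However, critical multipliers are points at which the error bound fails, so their rate theorem excludes them. This raises the question whether any stabilization of \eqref{SPIDA} retains a linear rate on degenerate problems.

Known linear rates for splitting methods rest on regularity assumptions. Examples are calmness of the KKT solution map \cite{HSZ18}, and partial smoothness together with nondegeneracy \cite{LFP}. For semidefinite programming (SDP), Kang, Jiang and Yang \cite{KJY} proved local linear convergence of the alternating direction method of multipliers (ADMM) when its limit is strictly complementary. Related results for PDHG and for other cones are in \cite{Jiang,DLY}, and the slow dynamics near other KKT points are studied in \cite{KY}. Ding and Yang \cite{DY} recently designed a log-det variant of PDHG that converges linearly as soon as one strictly complementary solution exists. In smooth minimization, Davis, Drusvyatskiy and Jiang \cite{DDJ} obtained a nearly linear local rate with adaptive step sizes under fourth-order growth. Without such conditions, H\"older error bounds give power rates for semialgebraic problems \cite{BLT17}.

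In this paper we remove the regularity assumptions for semialgebraic $f$ and $g$. We change \eqref{SPIDA} in two ways. The proximal centers are moved towards an anchor, with a weight that decreases slowly, and the output is an explicit signed combination of the iterates. The subproblems and the condition $\mu\gamma>\|A\|^2$ are unchanged. The method has one integer parameter $q$. Suppose that $\U\ne\emptyset$. Theorem \ref{thm:main} shows that, for every multiple $q$ of a problem-dependent integer, a sufficiently long run of $K$ iterations returns a point $\hat u$ with
\[
\|\hat u-u^\star\|\le C\,2^{-K/(8000q^3)},
\]
where $u^\star$ is the saddle point nearest to the starting point. A search over $q$ gives a linear rate without knowledge of that integer. A schedule fixed in advance, with no search, gives the error $2^{-K/(8000\rho(K))}$ up to a constant factor, where $\rho$ may tend to infinity arbitrarily slowly (Theorem \ref{thm:free}). The same construction applies to PDHG, Douglas--Rachford splitting and gradient descent with semialgebraic data (Theorem \ref{thm:T}).

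The class of methods matters here. In fixed dimension, cutting-plane methods attain linear rates for convex problems \cite{NY83}, but they maintain a $d\times d$ matrix or a collection of cuts. Our iteration stores a fixed number of vectors and combines them with coefficients that do not depend on the iterates.

The ingredients have several sources. Anchoring goes back to Halpern \cite{Hal67} and to iterative regularization \cite{BP74}. Extrapolating a Puiseux series to a singular endpoint is the power series endgame of homotopy continuation \cite{MSW92}, and Bach \cite{Bach21} used Richardson extrapolation in a regularization parameter to improve power rates. Our weights come from the optimal recovery of bounded analytic functions \cite{Osi76}. The construction of an almost invariant curve adapts Neishtadt's iteration on shrinking complex domains \cite{Nei84}; see \cite{Bae95} for maps. Two further steps are needed. We show that a nonsmooth splitting step is analytic in a thin horn around a suitably anchored regularization path. We then choose a schedule for which the iterates, although they lag behind that path, follow another analytic curve that ends at the same solution.

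Section \ref{sec2} collects the algebraic and analytic tools. Section \ref{sec3} presents the algorithm and proves its convergence. Section \ref{sec4} gives applications, Section \ref{sec5} discusses the limits of the results, and Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}
For a proper closed convex function $h$, the operator $\prox_h(v)=\arg\min_x\{h(x)+\frac12\|x-v\|^2\}$ is $1$-Lipschitz. We refer to \cite{BC17} for this and other standard facts on monotone operators. Euclidean norms are extended to complex vectors as Hermitian norms.

A set is \emph{semialgebraic} if it is a finite union of sets given by finitely many polynomial equations and inequalities. A function is semialgebraic if its graph over its domain is. A \emph{Laurent series} will always mean one that converges in a punctured neighborhood of zero and has finitely many negative powers. We use the following classical facts; see \cite{BCR98} for the first three.
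\begin{itemize}
\item[(F1)] Sets defined from semialgebraic sets by first-order formulas are semialgebraic. In particular, $\prox_h$ is semialgebraic when $h$ is.
\item[(F2)] Semialgebraic maps do not increase dimension. A semialgebraic subset of $\R^k$ of dimension less than $k$ lies in the zero set of a nonzero polynomial.
\item[(F3)] (\L ojasiewicz.) If $h_1,h_2\ge0$ are continuous semialgebraic functions on a compact semialgebraic set and have the same zeros, then $h_1\le Ch_2^{\kappa}$ for some $C,\kappa>0$.
\item[(F4)] (Puiseux.) Let $y(t)$ be real and continuous for small $t>0$, and let it be a root of a nonzero polynomial whose coefficients are Laurent series in $t$. Then, for some integer $\nu\ge1$, the function $y(t^\nu)$ agrees with a real Laurent series for small $t>0$.
\end{itemize}

Given a starting point $u^0\in\R^d$, we define the \emph{anchor}
\begin{equation}\label{anchor}
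a(\lambda)=u^0+\big(e^{\lambda}-1,\;e^{\lambda^2}-1,\;\ldots,\;e^{\lambda^d}-1\big).
\end{equation}
We need only three of its properties: it is entire, it satisfies $a(0)=u^0$, and it leaves every algebraic hypersurface.

\begin{lemma}\label{lem:anchor}
If $Q$ is a nonzero polynomial on $\R^{1+d}$, then $Q(\lambda,a(\lambda))$ has finitely many zeros in $[0,1]$.
\end{lemma}
\begin{proof}
This function is a nontrivial linear combination of functions $\lambda^{k_0}\exp(k_1\lambda+\cdots+k_d\lambda^d)$ with nonnegative integers $k_i$. These have pairwise different orders of growth as $\lambda\to+\infty$. Hence it is an entire function that is not identically zero.
\end{proof}

\begin{definition}\label{def:horn}
A function $F(\lambda,v)$, defined for small $\lambda>0$ and $v\in\R^d$, is \emph{horn-analytic} if there are integers $\nu,m\ge1$ and $j\ge0$, and a convergent real power series $H$, such that
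\begin{equation}\label{horn}
F(t^\nu,t^mw)=t^{-j}H(t,w)
\end{equation}
for all $(t,w)$ near the origin with $t>0$. A map is horn-analytic if its components are.
\end{definition}

In \eqref{horn} we may replace $(\nu,m)$ by $(k\nu,m')$ for any integers $k\ge1$ and $m'\ge km$. Thus finitely many such functions admit common exponents, and horn-analytic functions form a ring. We record three consequences of the definition.
\begin{itemize}
\item[(a)] If the left side of \eqref{horn} is bounded, we can take $j=0$, since the coefficients of the negative powers of $t$ must vanish for every small $w$.
\item[(b)] Given $k$, we can increase $m$ so that $F(t^\nu,t^mw)-F(t^\nu,0)$ is $t^k$ times a convergent power series.
\item[(c)] If $F(\lambda,0)\ne0$ for small $\lambda>0$, then by (b) we can increase $m$ so that $F(t^\nu,t^mw)$ is an integer power of $t$ times a convergent power series with nonzero constant term.
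\end{itemize}

\begin{lemma}\label{lem:comp}
Let $P:\R^k\to\R^{k'}$ be Lipschitz and semialgebraic. There is a semialgebraic set $\Sigma_P\subset\R^k$ of dimension less than $k$ with the following property. If $F$ is horn-analytic with values in $\R^k$ and $F(\lambda,0)\notin\Sigma_P$ for all small $\lambda>0$, then $P\circ F$ is horn-analytic.
\end{lemma}
\begin{proof}
It suffices to treat $k'=1$. By (F2), a nonzero polynomial $Q(x,y)$ vanishes on the graph of $P$. Remove its repeated factors and its factors independent of $y$. The remaining polynomial still vanishes on the graph, because $P$ is continuous. The resultant of $Q$ and $\partial_yQ$ with respect to $y$ is now a nonzero polynomial in $x$. Let $\Sigma_P$ be its zero set. Then $\partial_yQ(x,P(x))\ne0$ for $x\notin\Sigma_P$.

Put $c(t)=F(t^\nu,0)$ and $y_0(t)=P(c(t))$. By (F4), after replacing $\nu$ by a multiple, $y_0$ is a Laurent series. Moreover, $\partial_yQ(c(t),y_0(t))=t^iB(t)$ for an integer $i$ and a power series $B$ with $B(0)\ne0$. Let $h$ be a large integer, and use (b) to write $F(t^\nu,t^mw)=c(t)+t^{2h}H_1(t,w)$. The Taylor coefficients of $Q$ at $(c(t),y_0(t))$ are finitely many Laurent series that do not depend on $h$. So, for large $h$,
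\[
Q\big(c(t)+t^{2h}H_1(t,w),\;y_0(t)+t^h\eta\big)=t^{i+h}\big(B(t)\eta+tH_2(t,w,\eta)\big),
\]
where $H_2$ is a convergent power series. By the analytic implicit function theorem, the zeros of the last factor near the origin form the graph of a convergent power series $\eta(t,w)$.

The number $t^{-h}\big(P(F(t^\nu,t^mw))-y_0(t)\big)$ is a zero of that factor. It is $O(t^h)$, uniformly in small $w$, because $P$ is Lipschitz. Hence it equals $\eta(t,w)$, and $P(F(t^\nu,t^mw))=y_0(t)+t^h\eta(t,w)$.
\end{proof}

For positive integers $q$ and $n$, we define nodes and weights by
\begin{equation}\label{weights}
\sigma_i=\Big(2+\frac in\Big)^{-1/q^2},\qquad
\omega_i=\prod_{j=0}^n(1-\sigma_i\sigma_j)\prod_{j\ne i}\frac{\sigma_j}{\sigma_j-\sigma_i},\qquad i=0,\ldots,n.
\end{equation}

\begin{lemma}\label{lem:extra}
Let $F$ be a vector-valued function that is holomorphic near the closed unit disc. Then
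\begin{equation}\label{extra}
\Big\|F(0)-\sum_{i=0}^n\omega_iF(\sigma_i)\Big\|\le2^{-n/q^2}\max_{|s|=1}\|F(s)\|.
\end{equation}
If $q\ge5$, then also $\sum_{i=0}^n|\omega_i|\le2^{6n}$.
\end{lemma}
\begin{proof}
The Blaschke product $B(s)=\prod_{j=0}^n(\sigma_j-s)/(1-\sigma_js)$ has modulus one on the unit circle, and $B(0)/(\sigma_iB'(\sigma_i))=-\omega_i$. The residue theorem gives
\[
F(0)-\sum_{i=0}^n\omega_iF(\sigma_i)=\frac{B(0)}{2\pi\mathrm i}\oint_{|s|=1}\frac{F(s)}{sB(s)}\,ds.
\]
Since $0<B(0)\le2^{-n/q^2}$, we obtain \eqref{extra}.

Now put $p=q^2\ge25$. We have $1-\sigma_i\sigma_j\le(\log9)/p$, and the mean value theorem gives $|\sigma_i-\sigma_j|\ge3^{-1-1/p}|i-j|/(np)$. The quotient of these two quantities is at most $7n/|i-j|$. Therefore
\[
\sum_{i=0}^n|\omega_i|\le\sum_{i=0}^n\frac{(7n)^n}{i!\,(n-i)!}=\frac{(14n)^n}{n!}\le(14e)^n\le2^{6n}.\qedhere
\]
\end{proof}

\section{Algorithm and Convergence Properties}\label{sec3}
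We first state the algorithm. We then study one iteration with a frozen regularization parameter, and finally let the parameter move. The space of $u=(x,y)$ carries the norm given by $\|u\|^2=\mu\|x\|^2+\gamma\|y\|^2$. When $\U\ne\emptyset$, we write $u^\star$ for the projection of $u^0$ onto $\U$.

\subsection{Algorithmic framework}

\begin{algorithm}[ht]
\caption{Stabilized and extrapolated SPIDA for \eqref{P}.}\label{alg}
\begin{algorithmic}[1]
\STATE Input $u^0$, parameters $\mu,\gamma>0$ and positive integers $q,n$. Set $\ell=4000q$ and $N=n\ell$.
\FOR{$k=0,\ldots,2N-1$}
\STATE Set $\lambda_k=q^{-1}(1+k/N)^{-1/q}$ and $(\bar x^k,\bar y^k)=(1-\lambda_k)u^k+\lambda_ka(\lambda_k)$.
\STATE Compute $u^{k+1}=(x^{k+1},y^{k+1})$ from
\begin{equation}\label{step}
\left\{\begin{aligned}
\tilde y^{k+1}&=\prox_{g/\gamma}(\bar y^k+\gamma^{-1}Ax^k),\\
x^{k+1}&=\prox_{f/\mu}(\bar x^k-\mu^{-1}A^\top\tilde y^{k+1}),\\
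y^{k+1}&=\prox_{g/\gamma}(\bar y^k+\gamma^{-1}Ax^{k+1}).
\end{aligned}\right.
\end{equation}
\ENDFOR
\RETURN $\hat u=(\hat x,\hat y)=u^0+\sum_{i=0}^n\omega_i(u^{N+i\ell}-u^0)$, with the weights \eqref{weights}.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} performs $8000qn$ iterations, each with the subproblems and matrix-vector products of one SPIDA step. The final sum can be accumulated during the run. Computing the weights takes $O(n^2)$ scalar operations that do not involve the problem data; all our rates are counted in iterations. We have not optimized the numerical constants.

\begin{assumption}\label{ass}
The functions $f$ and $g$ are proper, closed, convex and semialgebraic, and $\mu\gamma>\|A\|^2$.
\end{assumption}

\begin{remark}\label{rem:toy}
A toy example shows why averaging and restarting are not enough. Let $A=0$, $f=0$, $\gamma=1$, $y^0=1$ and $g(y)=y^{r+2}/(r+2)$, where $r$ is a positive even integer. If $y>0$ and $y^+=\prox_g(y)$, then $y=y^+(1+(y^+)^r)$. Bernoulli's inequality gives
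\[
(y^+)^{-r}-y^{-r}=(y^+)^{-r}\big(1-(1+(y^+)^r)^{-r}\big)\le r.
\]
Thus every point obtained from $y^0$ by $K$ proximal steps and any convex combinations is at distance at least $(1+rK)^{-1/r}$ from the dual solution $0$. This applies to SPIDA, to its ergodic averages, and to its Halpern and restarted versions. The example satisfies Assumption \ref{ass} for every $r$.
\end{remark}

\begin{remark}\label{rem:idea}
Write $a(\lambda)=(a_x,a_y)$. For $\lambda=\lambda_k<1$, step \eqref{step} is a SPIDA step, with parameters $(1-\lambda)\mu$ and $(1-\lambda)\gamma$, for the stabilized Lagrangian
\begin{equation}\label{Llambda}
\LL_\lambda(x,y)=\LL(x,y)+\frac{\lambda\mu}2\|x-a_x\|^2-\frac{\lambda\gamma}2\|y-a_y\|^2.
\end{equation}
All $\lambda_k$ lie in $[1/(3q),1/q]$, however long the run is. So the algorithm works only on uniformly regularized problems, and the extrapolation removes the bias. Solving $n$ such problems separately to $O(n)$ digits would take $O(n^2)$ iterations. The linear rate comes from the fact that one sweep is enough.
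\end{remark}

In the proofs we use $\sqrt\mu\,x$ and $\sqrt\gamma\,y$ as variables, so that $\mu=\gamma=1$ and $\|A\|<1$. This change preserves semialgebraicity and the three properties of the anchor. We write one iteration as $u^{k+1}=S_{\lambda_k}(u^k)$.

\subsection{The regularized path}
The operator $\mathcal T(x,y)=(\partial f(x)+A^\top y)\times(\partial g(y)-Ax)$ is maximal monotone, and $\U$ is its set of zeros. For each $\lambda>0$ there is therefore a unique point $u(\lambda)=(x(\lambda),y(\lambda))$ with
\begin{equation}\label{path}
\lambda\big(a(\lambda)-u(\lambda)\big)\in\mathcal T(u(\lambda)).
\end{equation}
It is the saddle point of \eqref{Llambda} and depends continuously on $\lambda$. Let $\Theta(x)=f(x)+g^*(Ax)$ be the primal objective.

\begin{lemma}\label{lem:path}
As $\lambda\downarrow0$, the following statements hold.
\begin{itemize}
\item[\rm(i)] If $\U\ne\emptyset$, then $u(\lambda)\to u^\star$.
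\item[\rm(ii)] If $\Theta$ is proper and its set of minimizers is nonempty and bounded, then $x(\lambda)$ stays bounded and its cluster points minimize $\Theta$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Monotonicity gives $\langle a(\lambda)-u(\lambda),u(\lambda)-u^\star\rangle\ge0$, and hence $\|a(\lambda)-u(\lambda)\|\le\|a(\lambda)-u^\star\|$. So the path is bounded. Every cluster point lies in $\U$ by \eqref{path}, and is no farther from $u^0$ than $u^\star$ is. It must equal $u^\star$.

(ii) Fix a minimizer $x'$ and a point $y\in\dom g$. From $\LL_\lambda(x(\lambda),y)\le\LL_\lambda(x',y(\lambda))$ we get
\[
\LL(x(\lambda),y)\le\Theta(x')+\tfrac\lambda2\|x'-a_x\|^2+\tfrac\lambda2\|y-a_y\|^2.
\]
Since $\LL(x',y)\le\Theta(x')$, convexity gives the same bound on the segment $[x',x(\lambda)]$. Let $x''$ be a limit of points of these segments as $\lambda\downarrow0$. Lower semicontinuity gives $\LL(x'',y)\le\Theta(x')$ for all $y\in\dom g$, so $x''$ minimizes $\Theta$. If $x(\lambda)$ were unbounded, we would obtain minimizers at every distance from $x'$, which is impossible.
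\end{proof}

\begin{lemma}\label{lem:contr}
If $0<\lambda\le1-\|A\|^2$, then
\begin{equation}\label{contr}
\|S_\lambda(u)-u(\lambda)\|\le(1-\lambda/2)\|u-u(\lambda)\|\qquad\text{for all }u\in\R^d.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{path}, a step from $u(\lambda)$ produces $\tilde y=y(\lambda)$ and returns $u(\lambda)$. Consider a step from $u$. Let $(\xi,\eta)$, $\tilde\eta$ and $(\xi^+,\eta^+)$ be the deviations of its input, its first dual point and its output from these values. Put $\beta=1-\lambda$. Monotonicity of $\partial f$ gives
\[
\langle\beta\xi-A^\top\tilde\eta-\xi^+,\xi^+\rangle\ge0.
\]
Adding the subgradient inequalities of $g$ around the cycle $y(\lambda),\tilde y,y^+$ gives
\[
\langle\beta\eta+A\xi-\tilde\eta,\tilde\eta-\eta^+\rangle+\langle\beta\eta+A\xi^+-\eta^+,\eta^+\rangle\ge0.
\]
We add these inequalities, multiply by two and use $\|A\|^2\le\beta$. The result is
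\begin{align*}
2\|\xi^+\|^2+\|\eta^+\|^2
&\le2\beta\langle\xi,\xi^+\rangle+\big(2\beta\langle\eta,\tilde\eta\rangle-\|\tilde\eta\|^2\big)
+\big(2\langle A(\xi-\xi^+),\tilde\eta-\eta^+\rangle-\|\tilde\eta-\eta^+\|^2\big)\\
&\le2\beta\langle\xi,\xi^+\rangle+\beta^2\|\eta\|^2+\beta\|\xi-\xi^+\|^2\\
&=\beta\|\xi\|^2+\beta\|\xi^+\|^2+\beta^2\|\eta\|^2.
\end{align*}
Thus $\|\xi^+\|^2+\|\eta^+\|^2\le\beta(\|\xi\|^2+\|\eta\|^2)$. Finally, $\sqrt\beta\le1-\lambda/2$.
\end{proof}

\begin{lemma}\label{lem:hornS}
Under Assumption \ref{ass}, the map $(\lambda,v)\mapsto S_\lambda(u(\lambda)+v)$ is horn-analytic.
\end{lemma}
\begin{proof}
Regard the anchor in \eqref{path} as a free variable $a$. By (F1), the solution is a semialgebraic function of $(\lambda,a)$. By (F2), each of its coordinates $u_i$ satisfies a nontrivial polynomial equation $Q_i(\lambda,a,u_i)=0$. Lemma \ref{lem:anchor} shows that the equation remains nontrivial after the substitution $a=a(\lambda)$. By (F4), $u(t^\nu)$ is a Laurent series for some $\nu$. So $u(\lambda)$ is horn-analytic.

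In a step from $u(\lambda)=(x,y)$, the argument of $\prox_f$ and the common argument of the two calls of $\prox_g$ are
\[
\pi_x(\lambda)=x+\lambda(a_x-x)-A^\top y,\qquad\pi_y(\lambda)=y+\lambda(a_y-y)+Ax.
\]
These two vectors determine the anchor. Indeed, $a(\lambda)=\Gamma_\lambda(\pi_x(\lambda),\pi_y(\lambda))$, where
\[
\Gamma_\lambda(\pi_x,\pi_y)=\Big(x+\frac{\pi_x-x+A^\top y}{\lambda},\;y+\frac{\pi_y-y-Ax}{\lambda}\Big),\qquad x=\prox_f(\pi_x),\quad y=\prox_g(\pi_y).
\]
Let $\Sigma_f$ and $\Sigma_g$ be the sets that Lemma \ref{lem:comp} assigns to the two proximal operators. By (F2), the set
\[
\big\{(\lambda,\Gamma_\lambda(\pi_x,\pi_y)):\ 0<\lambda\le1,\ \pi_x\in\Sigma_f\text{ or }\pi_y\in\Sigma_g\big\}\subset\R^{1+d}
\]
has dimension at most $d$ and lies in the zero set of a nonzero polynomial. By Lemma \ref{lem:anchor}, it contains $(\lambda,a(\lambda))$ for only finitely many $\lambda$. Hence $\pi_x(\lambda)\notin\Sigma_f$ and $\pi_y(\lambda)\notin\Sigma_g$ for all small $\lambda>0$.

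Now take a step from $u(\lambda)+v$. At $v=0$ the three proximal arguments in \eqref{step} are $\pi_y(\lambda)$, $\pi_x(\lambda)$ and $\pi_y(\lambda)$. Applying Lemma \ref{lem:comp} to the three lines in turn proves the assertion.
\end{proof}

\subsection{Linear convergence}
The next two lemmas use only \eqref{contr} for small $\lambda$ and the conclusion of Lemma \ref{lem:hornS}. The first one extends an iteration to complex values of the parameter.

\begin{lemma}\label{lem:normal}
There are integers $\nu,M\ge1$, a number $\lambda_*\in(0,1/16]$, and maps $z(t)$, $J(t)$ and $R(t,v)$ with the following properties. With the notation $\lambda=t^\nu$, the maps are holomorphic near
\[
\mathcal H=\big\{(t,v)\in\C\times\C^d:\ 0<|\lambda|\le\lambda_*,\ \|v\|\le|\lambda|^M\big\},
\]
they are real for real arguments, and on $\mathcal H$ they satisfy
\begin{equation}\label{bounds}
\|z(t)\|\le|\lambda|^{-M},\qquad\|(I-J(t))^{-1}\|\le\frac3{|\lambda|},\qquad R(t,0)=0,\qquad\|D_vR(t,v)\|\le\frac{|\lambda|}{12}.
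\end{equation}
For real $(t,v)\in\mathcal H$ with $t>0$, we have $z(t)=u(\lambda)$ and
\begin{gather}
S_\lambda(z(t)+v)=z(t)+J(t)v+R(t,v),\label{normal}\\
\|S_\lambda(u)-S_\lambda(z(t)+v)\|\le(1-\lambda/4)\|u-z(t)-v\|\qquad\text{for all }u\in\R^d.\label{attract}
\end{gather}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:hornS} we can choose $\nu$ and $m$ so that $z(t)=u(t^\nu)$ is a Laurent series and
\[
\Phi(t,w)=\lambda^{-m}\big(S_\lambda(z(t)+\lambda^mw)-z(t)\big)
\]
is an integer power of $t$ times a convergent power series. Inequality \eqref{contr} gives $\|\Phi(t,w)\|\le(1-\lambda/2)\|w\|$ for small $t>0$. By (a), $\Phi$ is a convergent power series, and $\Phi(t,0)=0$. We extend $z$ and $\Phi$ to complex arguments and put
\[
J(t)=D_w\Phi(t,0),\qquad R(t,v)=\lambda^m\Phi(t,\lambda^{-m}v)-J(t)v.
\]
For $\|v\|\le|\lambda|^{m+2}$ we have $\|D_vR\|=\|D_w\Phi(t,\lambda^{-m}v)-D_w\Phi(t,0)\|=O(|\lambda|^2)$. This is at most $|\lambda|/12$ when $\lambda_*$ is small.

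For small $t>0$ we have $\|J(t)\|\le1-\lambda/2$. Hence $\lambda(I-J(t))^{-1}$ is meromorphic at $t=0$ and has norm at most $2$ for small $t>0$. It therefore has no pole, and its norm is at most $3$ on a small complex disc. Choosing $M\ge m+4$ large and decreasing $\lambda_*$ gives \eqref{bounds} and \eqref{normal}.

It remains to prove \eqref{attract}. On the real ball of radius $\lambda^{m+2}$ around $z=z(t)$, the map $S_\lambda$ is Lipschitz with constant $1-\lambda/2+\lambda/12$. This settles the case where $u$ lies in the ball. Otherwise $\|u-z-v\|\ge\lambda^{m+2}/2$, so that $2\|v\|\le2\lambda^{m+4}\le\frac\lambda4\|u-z-v\|$. Applying \eqref{contr} to both points then gives
\[
\|S_\lambda(u)-S_\lambda(z+v)\|\le(1-\lambda/2)\big(\|u-z\|+\|v\|\big)\le(1-\lambda/2)\|u-z-v\|+2\|v\|,
\]
and \eqref{attract} follows.
\end{proof}

We now let the parameter move. Put
\[
p=q^2,\qquad\lambda(s)=\frac{s^q}{q},\qquad s_k=\Big(1+\frac kN\Big)^{-1/p},\qquad\varphi(s)=s\Big(1+\frac{s^p}N\Big)^{-1/p}.
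\]
Then $\lambda_k=\lambda(s_k)$, $s_{k+1}=\varphi(s_k)$ and $s_{N+i\ell}=\sigma_i$. The schedule is chosen so that $\varphi(s)-s$ vanishes to high order at $s=0$. This compensates for the possible pole of $(I-J)^{-1}$ and for the thinness of the horn.

\begin{lemma}\label{lem:curve}
Let $q$ be a multiple of $\nu$ with $q\ge\max\{2M+1,2/\lambda_*\}$, let $n\ge q^{2M}$, and let $N=4000qn$. Put $t(s)=q^{-1/\nu}s^{q/\nu}$. There is a map $V$, holomorphic near the closed unit disc and real on $(0,1]$, such that $\|V(s)\|\le|\lambda(s)|^M$ and the curve $Z(s)=z(t(s))+V(s)$ satisfies
\begin{equation}\label{defect}
\|S_{\lambda(s)}(Z(s))-Z(\varphi(s))\|\le\frac{\lambda(s)}4\,2^{-7n}\qquad\text{for }0<s\le1.
\end{equation}
\end{lemma}
\begin{proof}
Consider the punctured discs $D_\theta=\{s\in\C:0<|s|<e^{\theta/p}\}$ for $0<\theta\le1$. On $D_1$ we have $t(s)^\nu=\lambda(s)$ and $|\lambda(s)|\le2/q\le\lambda_*$. So we may regard $z$, $J$ and $R$ as functions of $s$. Write $\lambda=\lambda(s)$ and $\Delta F=F\circ\varphi-F$.

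We first estimate the operator $\Delta$. We have $\varphi(s)=se^{\chi(s)/p}$ with $\chi(s)=-\log(1+s^p/N)$. Since $|s|^p=(q|\lambda|)^j|s|^{p-jq}$,
\begin{equation}\label{chi}
|\chi(s)|\le\frac{2|s|^p}N\le\frac{6(q|\lambda|)^j}N\qquad\text{for }s\in D_1\text{ and }0\le j\le q.
\end{equation}
Let $F$ be holomorphic on $D_\theta$ with $\|F\|\le B|\lambda|^{\alpha}$, where $\alpha=M$ or $\alpha=-M$, and let $6/N<\delta<\theta$. For $s\in D_{\theta-\delta}$, the function $\zeta\mapsto F(se^{\zeta/p})-F(s)$ is holomorphic for $|\zeta|<\delta$ and vanishes at zero. Its norm is at most $3B|\lambda|^\alpha$, because $e^{M/q}<2$. By \eqref{chi} with $j=0$, we have $|\chi(s)|<\delta$. The Schwarz lemma gives
\begin{equation}\label{shift}
\|\Delta F(s)\|\le3B|\lambda|^\alpha\,\frac{|\chi(s)|}{\delta}\qquad\text{on }D_{\theta-\delta}.
\end{equation}

Apply \eqref{shift} to $z$ with $\theta=1$ and $\delta=1/2$, and use \eqref{chi} with $j=2M+1$. We obtain
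\begin{equation}\label{dz}
\|\Delta z\|\le\frac{36q^{2M+1}}N|\lambda|^{M+1}\le\frac16|\lambda|^{M+1}\qquad\text{on }D_{1/2}.
\end{equation}
From now on let $\delta=1/(16n)$. For a holomorphic map $W$ on $D_\theta$, put $|W|_\theta=\sup_{D_\theta}\|W\|/|\lambda|^M$. Then \eqref{shift} and \eqref{chi} with $j=1$ give
\begin{equation}\label{dW}
\|\Delta W\|\le\frac{18q}{N\delta}|\lambda|^{M+1}|W|_\theta\le\frac1{12}|\lambda|^{M+1}|W|_\theta\qquad\text{on }D_{\theta-\delta}.
\end{equation}

For $\delta<\theta\le1/2$ and $|W|_\theta\le1$, define the holomorphic map
\[
G(W)=R(t(s),W)-\Delta W-\Delta z\qquad\text{on }D_{\theta-\delta}.
\]
If $W'$ is another map with $|W'|_\theta\le1$, then \eqref{bounds} and \eqref{dW} imply
\begin{equation}\label{dG}
\|G(W)-G(W')\|\le\frac16|\lambda|^{M+1}|W-W'|_\theta\qquad\text{on }D_{\theta-\delta}.
\end{equation}
Set $\theta_i=\frac12-(i-1)\delta$, and note that $\theta_{7n+1}=1/16$. Starting from $V_0=0$ and $G(V_0)=-\Delta z$, define
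\[
V_i=(I-J)^{-1}G(V_{i-1})\quad\text{on }D_{\theta_i},\qquad i=1,\ldots,7n.
\]
By \eqref{bounds} and \eqref{dz}, we have $|V_1|_{\theta_1}\le1/2$. Induction with \eqref{bounds} and \eqref{dG} gives
\[
|V_i-V_{i-1}|_{\theta_i}\le2^{-i},\qquad|V_i|_{\theta_i}\le1-2^{-i}.
\]
In particular, the recursion is well defined. Each $V_i$ is real on $(0,1]$, because $\varphi$ maps this interval into itself.

Take $V=V_{7n}$. Since $\|V\|\le|\lambda|^M$, its singularity at zero is removable. For $0<s\le1$, identity \eqref{normal} gives
\[
S_\lambda(Z)-Z\circ\varphi=G(V)-(I-J)V=G(V_{7n})-G(V_{7n-1}).
\]
By \eqref{dG}, the norm of this vector is at most $\frac16\lambda^{M+1}2^{-7n}$. This proves \eqref{defect}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds, and let $u^0\in\R^d$ be arbitrary. There are a positive integer $q_\star$ and a constant $C$, depending on $f,g,A,\mu,\gamma$ and $u^0$, with the following property. For every positive multiple $q$ of $q_\star$ and every $n\ge q^{q_\star}$, the output that Algorithm \ref{alg} returns after its $8000qn$ iterations satisfies:
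\begin{itemize}
\item[\rm(i)] If $\U\ne\emptyset$, then $\|\hat u-u^\star\|\le C\,2^{-n/q^2}$.
\item[\rm(ii)] If $\Theta$ is proper and its set of minimizers is nonempty and bounded, then $\|\hat x-x^\star\|\le C\,2^{-n/q^2}$ for a minimizer $x^\star$ that does not depend on $q$ or $n$. In this case $\U$ may be empty.
\end{itemize}
If the iterations are computed inexactly, with $\|u^{k+1}-S_{\lambda_k}(u^k)\|\le\varepsilon$ for all $k$, then both bounds hold with the additional term $Cq\,2^{6n}\varepsilon$.
\end{theorem}
\begin{proof}
Let $q_\star$ be a multiple of $\nu$ with $q_\star\ge\max\{2M+1,2/\lambda_*\}$. Then $q\ge32$, and Lemmas \ref{lem:extra} and \ref{lem:curve} apply. Put $\tau_k=\|u^k-Z(s_k)\|$. For $k\le2N$ we have $\lambda_k\ge1/(2q)$. Hence \eqref{attract} and \eqref{defect} give
\[
\tau_{k+1}\le\Big(1-\frac{\lambda_k}4\Big)\tau_k+\frac{\lambda_k}4\big(2^{-7n}+8q\varepsilon\big).
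\]
It follows that $\tau_k\le e^{-k/(8q)}\tau_0+2^{-7n}+8q\varepsilon$. By \eqref{bounds}, we also have $\tau_0\le\|u^0\|+q^M+1\le\|u^0\|+n+1$. Since $N/(8q)=500n$, there is a constant $C_1$, independent of $q$ and $n$, such that
\begin{equation}\label{track}
\|u^{N+i\ell}-Z(\sigma_i)\|\le C_12^{-7n}+8q\varepsilon,\qquad i=0,\ldots,n.
\end{equation}

In case (i), Lemma \ref{lem:path} shows that the Laurent series $z(t)$ tends to $u^\star$ as $t\downarrow0$. So it has no pole, and it is bounded for $|t|^\nu\le\lambda_*$. Since $V(0)=0$, the curve $Z$ is holomorphic near the closed unit disc and satisfies $Z(0)=u^\star$. On that disc, $\|Z-u^0\|\le C_2$ with $C_2$ independent of $q$ and $n$. We apply Lemma \ref{lem:extra} to $Z-u^0$ and use \eqref{track} to obtain
\[
\|\hat u-u^\star\|\le C_2\,2^{-n/q^2}+2^{6n}\big(C_12^{-7n}+8q\varepsilon\big).
\]
This proves (i), in both its exact and its inexact form.

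In case (ii), Lemma \ref{lem:path} shows that the $x$-component of $z$ has no pole, and that its value $x^\star$ at zero minimizes $\Theta$. The same argument, applied to the $x$-component of $Z$, proves (ii).
\end{proof}

\subsection{Choice of the parameter}
The integer $q_\star$ is not known in advance. We give two rules that do not need it. Both take a budget of $K$ iterations. The first uses the residual
\[
E(u)=\big\|\big(x-\prox_{f/\mu}(x-\mu^{-1}A^\top y),\;y-\prox_{g/\gamma}(y+\gamma^{-1}Ax)\big)\big\|,
\]
which is Lipschitz and vanishes exactly on $\U$.

\medskip\noindent\emph{Search rule.} For each $q$ with $16000q^3\le K$, run Algorithm \ref{alg} from $u^0$ with $n=\lfloor K/(16000q^3)\rfloor$. Among $u^0$ and the outputs of norm at most $K$, return a point $\hat u_K$ of least residual.

\medskip\noindent\emph{Fixed rule.} Choose once and for all a function $\rho$ with $1\le\rho(K)\le1+\log K$ and $\rho(K)\to\infty$. Let $q$ be the largest factorial with $q^3\le\rho(K)$. Return the output $\hat u_K$ of Algorithm \ref{alg} for $n=\lfloor K/(8000q)\rfloor$, or return $u^0$ if this number is zero.

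\medskip
The search rule uses at most $\sum_qK/(2q^2)<K$ iterations and at most $K^{1/3}+1$ evaluations of $E$. Its runs are performed one after another, and only the best candidate is stored. The fixed rule makes no comparisons, and all its coefficients depend on $K$ alone.

\begin{theorem}\label{thm:free}
Suppose that Assumption \ref{ass} holds and that $\U\ne\emptyset$. For every $u^0$ there are problem-dependent constants $C>0$ and $\vartheta\in(0,1)$ such that, for all $K\ge1$:
\begin{itemize}
\item[\rm(i)] The search rule gives $E(\hat u_K)+\dist(\hat u_K,\U)\le C\vartheta^K$.
\item[\rm(ii)] The fixed rule gives $\|\hat u_K-u^\star\|\le C\,2^{-K/(8000\rho(K))}$.
\end{itemize}
\end{theorem}
\begin{proof}
It suffices to consider large $K$.

(i) Theorem \ref{thm:main} applies to the run with $q=q_\star$, and the output of this run has norm at most $K$. Since $E$ is Lipschitz and $E(u^\star)=0$, we get
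\[
E(\hat u_K)\le C\,2^{-K/(16000q_\star^5)},\qquad\|\hat u_K\|\le K.
\]
The functions $\dist(u,\U)/(1+\|u\|)^2$ and $E(u)/(1+\|u\|)^2$ are continuous and semialgebraic, have the same zeros, and tend to zero at infinity. Transport them to the open unit ball by $u\mapsto u/(1+\|u\|)$, and extend them by zero to the unit sphere. Fact (F3) then gives
\[
\dist(u,\U)\le C(1+\|u\|)^2E(u)^\kappa\qquad\text{for all }u\in\R^d.
\]
Combining these estimates proves (i).

(ii) For large $K$, the factorial $q$ is a multiple of $q_\star$. Since $q^3\le1+\log K$, we also have $n\ge q^{q_\star}$. Now use Theorem \ref{thm:main} and the inequality $n/q^2\ge K/(8000\rho(K))-1$.
\end{proof}

Applying the search rule with $K=1,2,4,\ldots$ gives a single process whose residual and distance to $\U$ decrease R-linearly in the total number of iterations. The output need not lie in $\dom f\times\dom g$. If a feasible point is wanted, one can use the pair of proximal points in the definition of $E$, which is at distance $E(\hat u_K)$ from the output.

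\section{Applications}\label{sec4}
\subsection{Linearly constrained convex minimization}
For $g(y)=\langle b,y\rangle$, problem \eqref{P} is the Lagrangian form of $\min\{f(x):Ax=b\}$, and \eqref{SPIDA} is the linearized augmented Lagrangian method \cite{HWY}. An important case is the semidefinite program
\begin{equation}\label{SDP}
\min\big\{\langle C_0,X\rangle:\ \mathcal AX=b,\ X\succeq0\big\}.
\end{equation}
With $\Pi_+$ denoting the projection onto the positive semidefinite cone, step \eqref{step} becomes
\[
\left\{\begin{aligned}
\tilde y^{k+1}&=\bar y^k+\gamma^{-1}(\mathcal AX^k-b),\\
X^{k+1}&=\Pi_+\big(\bar X^k-\mu^{-1}(C_0+\mathcal A^*\tilde y^{k+1})\big),\\
y^{k+1}&=\bar y^k+\gamma^{-1}(\mathcal AX^{k+1}-b).
\end{aligned}\right.
\]
The cone is semialgebraic, so Theorems \ref{thm:main} and \ref{thm:free} give the following result.

\begin{corollary}\label{cor:sdp}
Fix an instance of \eqref{SDP}, a starting point, and parameters with $\mu\gamma>\|\mathcal A\|^2$.
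\begin{itemize}
\item[\rm(i)] If a KKT point exists, the search rule comes within distance $\epsilon$ of the KKT set using $O(\log(1/\epsilon))$ applications of $\Pi_+$, $\mathcal A$ and $\mathcal A^*$.
\item[\rm(ii)] If the primal solution set is nonempty and bounded, Algorithm \ref{alg} with $q=q_\star$ comes within distance $\epsilon$ of a primal solution using $O(\log(1/\epsilon))$ such operations, whether or not the dual optimum is attained.
\end{itemize}
The implied constants depend on the instance, the starting point and the parameters.
\end{corollary}

Unlike the results in \cite{KJY,Jiang,DLY,DY}, part (i) needs neither strict complementarity nor nondegeneracy. It concerns the extrapolated output and makes no claim about the iterates of unmodified ADMM, PDHG or SPIDA.

The $\ell_1$ norm, the nuclear norm, discrete total variation, convex quadratics and box constraints are semialgebraic. Our theorems therefore apply to the three models tested in \cite{HWY}: basis pursuit, robust principal component analysis and image restoration. Positive definite quadratic kernels reduce to Euclidean ones by a linear change of variables, with the step size condition imposed on the transformed matrix. We do not treat other Bregman kernels.

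\subsection{Other first-order methods}
Let $T:\R^d\to\R^d$ be nonexpansive for a Euclidean norm. We replace the iteration in Algorithm \ref{alg} by the Halpern step
\begin{equation}\label{halpern}
u^{k+1}=S_{\lambda_k}(u^k),\qquad S_\lambda(u)=(1-\lambda)T(u)+\lambda a(\lambda),
\end{equation}
and keep the schedule and the output formula.

To include real analytic data, we use globally subanalytic sets and maps, that is, those definable in the structure $\R_{\rm an}$ \cite{DM96}. This class is closed under first-order definitions. It contains the semialgebraic maps and the restrictions to closed balls of real analytic maps on $\R^d$. Its subsets of $\R$ are finite unions of points and intervals, the boundaries of its sets are null, and its functions of one variable have convergent Puiseux expansions at $0^+$.

We also need \cite[Corollary 2.15]{DMM94}. It states that a globally subanalytic function is given, on each set of a finite globally subanalytic partition, by a term built from the coordinates and constants using sums, products, reciprocals, roots and restricted analytic functions. A restricted analytic function agrees on $[-1,1]^k$ with a function analytic near that cube, and is zero outside the cube. By convention, $0^{-1}$ and the roots of nonpositive numbers are zero.

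\begin{theorem}\label{thm:T}
Let $T$ be nonexpansive for a Euclidean norm and have a fixed point, and let $u^\star$ be the fixed point nearest to $u^0$. Then the conclusion of Theorem \ref{thm:main}(i), including its inexact form, holds for \eqref{halpern} in each of the following cases, with $q_\star$ and $C$ depending on $T$ and the anchor.
\begin{itemize}
\item[\rm(i)] The map $T$ is semialgebraic, and the anchor is \eqref{anchor}.
\item[\rm(ii)] The restriction of $T$ to every closed ball is globally subanalytic, and the anchor is $a(\lambda)=u^0+\lambda b$, where $b$ lies outside a null set that depends on $T$ and $u^0$.
\end{itemize}
\end{theorem}
\begin{proof}
For $0<\lambda<1$, the map $S_\lambda$ is a $(1-\lambda)$-contraction. So it has a unique fixed point $u(\lambda)$, which is continuous in $\lambda$ and in the anchor, and \eqref{contr} holds. We have $(I-T)(u(\lambda))=\frac\lambda{1-\lambda}(a(\lambda)-u(\lambda))$, and $I-T$ is monotone and continuous. The proof of Lemma \ref{lem:path}(i) therefore gives $u(\lambda)\to u^\star$. It remains to show that $T(u(\lambda)+v)$ is horn-analytic. Lemmas \ref{lem:normal} and \ref{lem:curve} and the proof of Theorem \ref{thm:main} then apply unchanged.

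Put $\Gamma_\lambda(u)=\lambda^{-1}(u-(1-\lambda)T(u))$, so that $a(\lambda)=\Gamma_\lambda(u(\lambda))$. In case (i), the proof of Lemma \ref{lem:hornS} applies with this map and with the set $\Sigma_T$.

In case (ii), we set $T$ to zero outside a closed ball centered at $u^\star$, which does not affect the remaining claim. Partition $\R^d$ so that each component of this map is given by one term on each piece. Refine the partition so that, on each piece, every subterm is positive throughout, negative throughout or zero throughout. Refine it further so that the argument of every restricted analytic function stays inside or stays outside its cube. Let $\Sigma$ be the union of the boundaries of the pieces. It is closed and null.

For fixed $\lambda$, the map $\Gamma_\lambda$ is Lipschitz, so the set of $b$ with $u(\lambda)\in\Sigma$ is null. By Fubini's theorem, for almost every $b$ the set of $\lambda$ with $u(\lambda)\in\Sigma$ is null. Fix such a $b$. The path is globally subanalytic near $0^+$. Hence it is horn-analytic, it avoids $\Sigma$ for all small $\lambda>0$, and its distance from $\Sigma$ is at least a power of $\lambda$. For large $m$, all points $u(t^\nu)+t^mw$ with small $t>0$ and small $w$ thus lie in a single piece.

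We show by induction that every subterm on this piece, evaluated at $u(\lambda)+v$, is horn-analytic. This is clear for constants, coordinates, sums and products, and for subterms that vanish on the piece. For any other reciprocal or root, (c) writes the argument as $t^iH(t,w)$ with $H(0,0)\ne0$, and $H(0,0)>0$ in the case of a root. The reciprocal has the same form, and so does a $k$-th root after the substitution $t\mapsto t^k$. For any other restricted analytic function, the arguments stay in the cube. By (a), they are convergent power series whose values at the origin lie in the cube. So the composition is a convergent power series. This completes the induction.
\end{proof}

For semialgebraic convex data, case (i) covers Douglas--Rachford splitting and forward-backward splitting with the usual step sizes \cite{BC17}. It also covers PDHG with $\mu\gamma>\|A\|^2$, which is nonexpansive in its natural metric \cite{HY12}.

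For gradient descent, let $h$ be convex with an $L$-Lipschitz gradient and a minimizer, and put $T=I-\nabla h/L$. If $h$ is semialgebraic or real analytic, Theorem \ref{thm:T} gives a linear rate for suitable $q$, whatever the order of growth of $h$ at its minimizers. In comparison, \cite{DDJ} obtains a nearly linear rate under fourth-order growth, but does not require convexity.

\section{Limitations}\label{sec5}
Convexity alone is not enough for Theorem \ref{thm:free}(ii), even in one variable. Consider \eqref{P} with $A=0$, $f=0$ and $d_2=\gamma=1$. We say that a method has \emph{fixed coefficients} if each output $\hat y_K$ is formed by finitely many evaluations of $\prox_g$ and affine operations whose coefficients do not depend on $g$.

\begin{proposition}\label{prop:baire}
For every method with fixed coefficients and every positive sequence $\epsilon_K\to0$, there is a proper closed convex function $g$ on $\R$ that has a minimizer and for which $\dist(\hat y_K,\arg\min g)$ is not $O(\epsilon_K)$.
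\end{proposition}
\begin{proof}
Let $\mathcal P$ be the set of nondecreasing $1$-Lipschitz maps $P:\R\to[-1,1]$. It is complete in the uniform metric. Each $P\in\mathcal P$ is the proximal operator of a proper closed convex function \cite{BC17}, whose minimizers form the nonempty set $\operatorname{Fix}P$. Each output $\hat y_K(P)$ is continuous in $P$. By compactness of $[-1,1]$, the sets
\[
\mathcal P_j=\big\{P\in\mathcal P:\ \dist(\hat y_K(P),\operatorname{Fix}P)\le j\epsilon_K\text{ for all }K\big\},\qquad j=1,2,\ldots,
\]
are closed. By Baire's theorem, it suffices to show that they have empty interior.

Given $P$, take a short interval $[\alpha,\beta]\subset[-1,1]$ with $\alpha<\beta$ that contains a fixed point. Define $P_0(y)$ to be $\min\{P(y),\alpha\}$ for $y<\alpha$, to be $y$ on $[\alpha,\beta]$, and to be $\max\{P(y),\beta\}$ for $y>\beta$. Then $P_0\in\mathcal P$ and $|P_0-P|\le\beta-\alpha$. For $0<\eta<1$, the maps $(1-\eta)P_0+\eta\alpha$ and $(1-\eta)P_0+\eta\beta$ have the unique fixed points $\alpha$ and $\beta$, respectively. If both belonged to $\mathcal P_j$ for all small $\eta$, continuity would give $\beta-\alpha\le2j\epsilon_K$ for every $K$. This is impossible, so $P$ is not an interior point of $\mathcal P_j$.
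\end{proof}

Our rates also have two quantitative limitations. First, we give no bound for $q_\star$, and it may be very large. The sublinear lower bounds of \cite{OX21}, whose instances grow with the iteration budget, rule out a linear rate that is uniform over all problems and dimensions.

Second, the weights amplify errors. By Theorem \ref{thm:main}, an accuracy of about $7n+\log_2q$ bits per iteration suffices for about $n/q^2$ bits in the output. Some problem-dependent factor of this kind is unavoidable. In Remark \ref{rem:toy}, subtracting $\varepsilon y$ from $g$ changes $\prox_g$ by at most $\varepsilon$, but moves the solution by $\varepsilon^{1/(r+1)}$. We report no numerical experiments and do not claim that Algorithm \ref{alg} is competitive at moderate accuracy.

\section{Conclusions}\label{sec6}
We have shown that a stabilized and extrapolated SPIDA solves every semialgebraic convex-concave problem \eqref{P} that has a saddle point at a linear rate, under the usual step size condition and with a fixed number of stored vectors. For this class, a failure of the error bound can affect the constants, but it does not force a first-order method to converge sublinearly. It remains open to bound $q_\star$ for structured problems, for example in terms of the singularity degree and conditioning of an SDP, and to find weights that work well in standard floating-point arithmetic.

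\end{document}
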